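# Self-Certifying Confidence Fields of Gaussian Width for Local Risk Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** How narrow can a confidence field for risk changes be when it must be computed from the sample alone? For linear risk changes in a separable Hilbert space, Song (2026) obtained widths of ridge effective-dimension order. That result needs sub-Gaussian tails, a prespecified ridge, and a sample-size condition involving the unknown covariance. We construct explicit confidence ellipsoids and a trimmed field whose finite-sample coverage needs none of these. The only tail assumption is a known modulus of uniform integrability for the squared standardized marginals, so any standardized moment bound of order above two suffices. When the effective dimension plus $\log(1/\alpha)$ diverges and is $o(n)$, the field has the width of the Gaussian Chernoff ellipsoid with known covariance, up to a factor $1+o(1)$. At fixed confidence levels, and also for small ridges, no field can do better to first order. We also prove that the factor $1+o(1)$ is unattainable when the effective dimension is proportional to $n$.

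## 1. Introduction

How much width must be paid for not knowing the covariance or the tails when all local updates of a model are compared at once? Let $\delta_v$ be the loss increment of an update $v\in\mathcal D$. Random fields $\widehat{\mathsf L},\widehat{\mathsf U}$ protect every data-dependent choice of update if

$$\Pr\{\widehat{\mathsf L}(v)\le P\delta_v\le\widehat{\mathsf U}(v)\text{ for all }v\in\mathcal D\}\ge1-\alpha.\tag{1}$$

In the linear case $\delta_h=\langle X,h\rangle$, where $X$ is a Hilbert-valued feature with mean $\mu$ and covariance $\Sigma$. For a ridge $\lambda>0$, put

$$M_\lambda=\Sigma+\lambda I,\qquad T_\lambda=\Sigma M_\lambda^{-1},\qquad d_\lambda=\operatorname{tr}T_\lambda .$$

The main theorem of Song [1, Theorem 2.8 and Corollary 2.9] gives a confidence ellipsoid around the sample mean. Its half-width in direction $h$ is at most

$$C(\bar\kappa)\left\{\langle h,M_\lambda h\rangle\,\frac{d_\lambda+\log(6/\alpha)}n\right\}^{1/2}.\tag{2}$$

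There, all standardized marginals have sub-Gaussian norm at most $\bar\kappa$, and $\lambda$ is fixed in advance. Coverage itself requires $n\ge C'(\bar\kappa)\{d_\lambda+\log(6/\alpha)\}$, although $d_\lambda$ is unknown. In the general sub-Gaussian case, the constants in the reported radius are only shown to exist.

### Contributions

Theorem 2.2 gives explicit ellipsoids that cover $\mu$ simultaneously for all ridges, under heavy tails and with no condition on $d_\lambda$. The sample certifies the ridges at which a finite radius is reported.

Theorem 2.3 shows that this radius is finite whenever $d_\lambda+\log(1/\alpha)$ is a small enough fraction of $n$. It also improves (2) for the associated trimmed field. With $t=\log(1/\alpha)$, the half-width is at most

$$(1+o(1))\left\{\langle h,M_\lambda h\rangle\,\frac{d_\lambda+2\sqrt{d_\lambda t}+2t}{n}\right\}^{1/2}\qquad\text{when }1\ll d_\lambda+t\ll n .$$

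The radius adapts further to the whole spectrum of $\Sigma$.

Proposition 2.4 gives a matching lower bound that holds even for Gaussian data with known covariance. Theorem 2.5 shows that the range $d_\lambda=o(n)$ cannot be enlarged. Separately, Proposition 2.1 removes both sub-Gaussianity and covariance stability from Song's own split construction.

### Related work

Table 1 compares the closest results. "No" means that the cited result does not establish the property.

**Table 1.** Finite-sample guarantees for a mean.

| Result | Radius computed from data | Dimension-free | Heavy tails | Covariance shape | Gaussian leading constant |
|---|---|---|---|---|---|
| Cross-calibrated ellipsoid [1] | up to constants | yes | no | yes | no |
| Gaussian-efficient ellipsoid [2] | yes | no | no | yes | in fixed dimension |
| Scalar interval [3] | yes | no | yes | scalar | no |
| Direction-dependent estimator [4] | no | yes | yes | yes | no |
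| Thresholded mean [5] | no | yes | yes | no | nearly |
| **Theorems 2.2 and 2.3** | yes | yes | yes | yes | as $d_\lambda+t\to\infty$ |

Our ellipsoids are ridge versions of those of Hotelling and Scheffé. Finite-dimensional regularized bounds under symmetry or eighth moments appear in [6], and dimension-free self-normalized bounds for martingales appear in [7]. Ramdas and Martinez-Taboada [2] attain the exact chi-square limit in fixed dimension under a known sub-Gaussian proxy, and they treat heavy tails for scalar means.

Hammouda, Minsker and Ndaoud [3] characterize scalar heavy-tailed intervals through a truncated second moment, and ask for a multivariate extension. Our tail condition is a stronger, directionwise relative of theirs. Some such condition is unavoidable [8].

The estimators in [4, 5] have error bounds expressed through population quantities. A confidence field must learn those quantities, and here it must do so without losing a constant factor. For bounded kernels, empirical estimates of $d_\lambda$ were studied in [9].

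Several tools are borrowed:

- PAC-Bayesian smoothing of truncated sums follows Catoni and Giulini [5].
- Directionwise trimming and the counting argument come from [10, 11]. See [12] for the scalar theory.
- The Gaussian quadratic-form radius is classical; see [13].
- Reducing a split-sample inner product to a scalar $t$-test is the idea behind cross U-statistics [14].
- The first lower bound is a flat-prior argument, as in [15].

The main new ingredient in the upper bound is a confidence band for the whole curve $\ell\mapsto d_\ell$, valid under heavy tails. Integrating this band gives an observable version of the Gaussian radius.

## 2. Confidence Fields for Heavy-Tailed Linear Risk Changes

Let $X,X_1,\dots,X_n$ be i.i.d. in a real separable Hilbert space $\mathcal H$, with $\mathbb E\|X\|^2<\infty$. Fix $\alpha\in(0,1/2]$. For nonempty $J\subset[n]$, write

$$\overline X_J=\frac1{|J|}\sum_{i\in J}X_i,\qquad \widehat\Sigma_J=\frac1{|J|}\sum_{i\in J}(X_i-\overline X_J)^{\otimes2},$$

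and omit the subscript when $J=[n]$. Put $\|x\|_Q^2=\langle x,Qx\rangle$. From now on, $C$ denotes a universal constant that may change between occurrences.

**Standing condition (UI).** There is a known continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$, with $\omega(0)=0$ and $\omega(1)=1$, such that

$$\mathbb E\{\phi(X)\langle h,X-\mu\rangle^2\}\le\omega(\mathbb E\phi(X))\,\langle h,\Sigma h\rangle\tag{3}$$

for all $h\in\mathcal H$ and all measurable $\phi:\mathcal H\to[0,1]$.

Thus an event of probability $x$ carries at most a fraction $\omega(x)$ of the variance in any direction. Concavity gives $\omega(x)\ge x$ on $[0,1]$ and $\omega(Kx)\le K\omega(x)$ for $K\ge1$. For $x\le1$, two examples are:

- If the standardized marginals have $L^p$ norm at most $\kappa_p$ for some $p>2$, Hölder's inequality gives $\omega(x)=\min\{1,\kappa_p^2x^{1-2/p}\}$.
- Under the sub-Gaussian condition of [1], Jensen's inequality under the measure $\phi\,dP/x$ gives $\omega(x)=\min\{1,\bar\kappa^2x\log(e/x)\}$.

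### 2.1. Cross-calibration without covariance stability

The split ellipsoid of [1] can be calibrated by a single scalar inequality.

**Proposition 2.1 (Pilot-metric ellipsoid in every dimension).** *Assume (UI). Let $A,B$ be fixed complementary folds of size $N=n/2$. Let $M_A$ be any positive, bounded and boundedly invertible operator computed from fold $A$. Put*

$$t=\log(3/\alpha),\qquad\widehat\rho=\|M_A^{-1/2}\widehat\Sigma_BM_A^{-1/2}\|_{\rm op}.$$

*If $\omega(t/N)\le1/22$, then with probability at least $1-\alpha$,*

$$\|\overline X-\mu\|_{M_A^{-1}}\le\tfrac12\|\overline X_A-\overline X_B\|_{M_A^{-1}}+5\sqrt{\widehat\rho\,t/N}.$$

The sample-size requirement involves only known quantities and permits $d_\lambda\gg n$. The proof is in Section S.1. To cover all ridges and reach the Gaussian constant, we use a different calibration.

### 2.2. Self-certifying ellipsoids

Our target radius is the Chernoff bound for $\|G\|_{M_\lambda^{-1}}$, where $G\sim\mathcal N(0,\Sigma)$:

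$$R_\lambda(t)^2=\inf_{0<c<1}\frac{\Psi_\lambda(c)+2t}{c},\qquad\Psi_\lambda(c)=-\log\det(I-cT_\lambda).$$

By Lemma S.1.2,

$$d_\lambda+2t\le R_\lambda(t)^2\le d_\lambda+2\sqrt{d_\lambda t}+2t\le3(d_\lambda+t).\tag{4}$$

The radius is determined by the effective dimensions at larger ridges, because

$$\Psi_\lambda(c)=\int_\lambda^{\lambda/(1-c)}d_\ell\,\frac{d\ell}{\ell}.\tag{5}$$

Indeed, each eigenvalue $\sigma$ of $\Sigma$ contributes $\log[(\sigma+\lambda)/\{(1-c)\sigma+\lambda\}]$ to both sides.

We bound $d_\ell$ by testing integer values. For $j\ge1$, put

$$t_j=\log(9j^3/\alpha),\qquad\nu_j=j+t_j,\qquad\eta_j=\omega(\nu_j/n)^{1/3}.$$

Call $j$ *admissible* if $\eta_j\le1/8$. The admissible integers form a known finite set. For admissible $j$, let

$$m_j=\lceil1/(4\eta_j^2)\rceil,\qquad N_j=\lfloor n/(2m_j)\rfloor,$$

and define the block covariances and their average effective dimension by

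$$V_{j,k}=\frac1{2N_j}\sum_{i=(k-1)N_j+1}^{kN_j}(X_{2i}-X_{2i-1})^{\otimes2},\qquad
\widetilde d_{j,\ell}=\frac1{m_j}\sum_{k=1}^{m_j}\operatorname{tr}\{V_{j,k}(V_{j,k}+\ell I)^{-1}\}.$$

The *certified dimension* is

$$\widehat D_\ell=\min\{j\text{ admissible}:\ \widetilde d_{j,\ell}<j-3\eta_j\nu_j\},\qquad\min\varnothing=\infty .$$

It is a nonincreasing step function of $\ell$. When $j=\widehat D_\lambda$ is finite, set

$$\widehat R_\lambda^2=\inf_{0<c<1}\left\{\frac1c\left(\int_\lambda^{\lambda/(1-c)}\widehat D_\ell\,\frac{d\ell}\ell+2t_j\right)+\frac1{1-c}\right\},\qquad
\widehat r_\lambda=\frac{\widehat R_\lambda+18\eta_j\sqrt{\nu_j}}{1-2\eta_j}.\tag{6}$$

Otherwise set $\widehat r_\lambda=\infty$. These quantities depend only on the sample, $\alpha$ and $\omega$.

**Theorem 2.2 (Confidence ellipsoids for all ridges).** *Assume (UI). For every $n$ there is an event $\mathcal E$ of probability at least $1-\alpha$ on which the following holds for all $\lambda>0$. First, $d_\lambda<\widehat D_\lambda$. Second, if $j=\widehat D_\lambda$ is finite, then*

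$$\sqrt n\,\|\overline X_J-\mu\|_{(\widehat\Sigma_J+\lambda I)^{-1}}\le\widehat r_\lambda\qquad\text{for every }J\subset[n]\text{ with }|J|\ge n-8\nu_j .\tag{7}$$

The choice $J=[n]$ gives an ellipsoid centered at the sample mean and shaped by the full-sample covariance. The ridge may be chosen after seeing the data.

### 2.3. Population-geometry width

Under heavy tails, a few observations can inflate $\widehat\Sigma$. Since (7) is uniform in $J$, they can be removed separately in each direction.

For $j=\widehat D_\lambda<\infty$, let $J=J_\lambda(h)$ omit the $\lfloor4\nu_j\rfloor$ largest and the $\lfloor4\nu_j\rfloor$ smallest values of $\langle h,X_i\rangle$, with ties broken by index. Define

$$\widehat m_\lambda(h)=\langle h,\overline X_J\rangle,\qquad\widehat w_\lambda(h)=\widehat r_\lambda\{\langle h,(\widehat\Sigma_J+\lambda I)h\rangle/n\}^{1/2}.$$

Given $\widehat r_\lambda$, both are obtained by sorting $n$ numbers. The *trimmed field* is

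$$\widehat{\mathsf L}(h)=\sup_\lambda\{\widehat m_\lambda(h)-\widehat w_\lambda(h)\},\qquad\widehat{\mathsf U}(h)=\inf_\lambda\{\widehat m_\lambda(h)+\widehat w_\lambda(h)\},\tag{8}$$

where $\lambda$ ranges over the ridges with $\widehat D_\lambda<\infty$. By (7) and Cauchy–Schwarz, this field satisfies (1) with $\mathcal D=\mathcal H$.

**Theorem 2.3 (Gaussian leading constant).** *Assume (UI). For $\lambda>0$, put*

$$t=\log\frac1\alpha,\qquad\nu=d_\lambda+t+2,\qquad\eta=\omega(\nu/n)^{1/3},\qquad\Delta=\eta\log\frac1\eta+\sqrt{\frac{\log\nu}\nu}.$$

*There are universal constants $\eta_0,C>0$ with the following property. On the event $\mathcal E$ of Theorem 2.2, every $\lambda$ with $\eta\le\eta_0$ has $\widehat D_\lambda<\infty$ and satisfies*

$$\widehat r_\lambda\le(1+C\Delta)R_\lambda(t),\tag{9}$$

$$\widehat w_\lambda(h)\le(1+C\Delta)R_\lambda(t)\{\langle h,M_\lambda h\rangle/n\}^{1/2}\qquad\text{for all }h\in\mathcal H.\tag{10}$$

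Both theorems are proved in Sections S.2–S.4.

The condition $\eta\le\eta_0$ asks only that $n/\nu$ exceed a constant depending on $\omega$. Hence (4) and (10) recover the order (2) in the range of [1], under (UI) alone. Moreover, $\Delta\to0$ whenever $\nu\to\infty$ and $\nu=o(n)$, uniformly over (UI).

For sub-Gaussian data, trimming is unnecessary. If $\nu=o(n)$, then [1, Lemma S.2.9] gives $\widehat\Sigma+\lambda I\preceq(1+o(1))M_\lambda$ outside a further event of probability $\alpha$. By (9), the ellipsoid with $J=[n]$ then has the same first-order width.

*Selecting and certifying an affine update.* Suppose that $\sqrt n\|\overline X\|_{(\widehat\Sigma+\lambda I)^{-1}}>\widehat r_\lambda$ for at least one $\lambda$. On $\mathcal E$, every positive multiple of $-(\widehat\Sigma+\lambda I)^{-1}\overline X$ then lowers the population risk. No correction is needed for the search over $\lambda$.

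### 2.4. Lower bounds

Fix $\lambda$ and $\alpha$. Say that a measurable field *has radius $r$* at a given law if, with probability at least $1-\alpha$, for all $h$,

$$\widehat{\mathsf L}(h)\le\langle\mu,h\rangle\le\widehat{\mathsf U}(h),\qquad\widehat{\mathsf U}(h)-\widehat{\mathsf L}(h)\le2r\{\langle h,M_\lambda h\rangle/n\}^{1/2}.$$

Under the conditions of Theorem 2.3, the field (8) has radius $(1+C\Delta)R_\lambda(t)$. Let $q_\lambda$ be the $(1-\alpha)$-quantile of $\|G\|_{M_\lambda^{-1}}$, and keep $t=\log(1/\alpha)$.

**Proposition 2.4 (Known-covariance benchmark).** *Let $\Sigma\neq0$.*

*(i) If a field, possibly depending on $\Sigma$, has radius $r$ at $\mathcal N(\mu,\Sigma)$ for every $\mu$, then $r\ge q_\lambda$.*

*(ii) Consider a sequence of triples $(\Sigma,\lambda,\alpha)$ with $d_\lambda+t\to\infty$. If $t=o(d_\lambda)$ or $\lambda=o(\|\Sigma\|_{\rm op})$, then $R_\lambda(t)/q_\lambda\to1$.*

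In either regime of (ii), with $d_\lambda+t=o(n)$, heavy tails, unknown covariance and simultaneity in $\lambda$ therefore cost nothing to first order. This changes in proportional dimension.

**Theorem 2.5 (Cost of unknown covariance).** *Let $\mathcal H=\mathbb R^d$ with $d/n\to\gamma\in(0,\infty)$. Fix $\alpha$, and let $\lambda=\lambda_n\to0$. Suppose that a field has radius $r_n$ at every law $\mathcal N(\mu,I-\beta vv^\top)$ with $\mu\in\mathbb R^d$, $\|v\|=1$ and $0<\beta<1$. Then*

$$\liminf_n\frac{r_n^2}d\ \ge\ \begin{cases}e\,(1-\gamma)^{(1-\gamma)/\gamma}>1,&\gamma<1,\\ e,&\gamma=1,\\ \infty,&\gamma>1.\end{cases}$$

For these laws, $d_\lambda/d\to1$ and $R_\lambda(t)^2/d\to1$. So the factor $1+o(1)$ is impossible for every $\gamma>0$, and no constant factor is possible for $\gamma>1$. The proofs are in Section S.5.

*Limitations.* The numerical constants in Section 2.2 are conservative. Under a kurtosis bound $\kappa_4^4$, admissibility requires $n\ge2^{18}\kappa_4^4\nu_j$; Proposition 2.1 applies to much smaller samples. We do not claim that the rate $\Delta$ is optimal. When $d_\lambda+t$ stays bounded, (10) gives the order (2) but not the exact Gaussian quantile.

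## 3. Extension to Smooth and Piecewise-Smooth Losses

Section 3 of [1] writes a nonlinear increment as

$$\delta_v=\langle X_0,a(v)\rangle+C_v+R_v^{\rm fr}.$$

The three terms are a Taylor term, an interface term and a remainder. The field of Section 2 can replace the bound on the first term.

**Corollary 3.1 (Heavy-tailed Taylor component).** *Suppose that $X_0$ is square integrable and satisfies (UI). Form $\widehat m_\lambda,\widehat w_\lambda$ from $X_0$ at level $\alpha_J\le1/2$. Suppose also that the bounds*

$$|(P-P_n)C_v|\le\widehat{\mathsf G}_C(v),\qquad|PR_v^{\rm fr}|\le\widehat{\mathsf G}_R$$

*hold for all $v\in\mathcal D$ with probabilities at least $1-\alpha_C$ and $1-\alpha_R$, as in the proof of [1, Theorem 3.3]. Then, with probability at least $1-\alpha_J-\alpha_C-\alpha_R$,*

$$|P\delta_v-\widehat m_\lambda(a(v))-P_nC_v|\le\widehat w_\lambda(a(v))+\widehat{\mathsf G}_C(v)+\widehat{\mathsf G}_R$$

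*for all $v\in\mathcal D$ and all $\lambda$ with $\widehat D_\lambda<\infty$.*

*Proof.* Intersect the two assumed events with $\mathcal E$, and apply (7) in the direction $a(v)$. ∎

## Guide to the Supplement

| Result | Proof location and content |
|---|---|
| Proposition 2.1 | Section S.1: tools, truncation and a scalar Student bound. |
| Theorems 2.2 and 2.3 | Section S.2: one fixed ridge. Section S.3: block effective dimension. Section S.4: all ridges, and width. |
| Proposition 2.4 and Theorem 2.5 | Section S.5: Gaussian lower bounds. |

## S.1. Preliminaries and cross-calibration

We use three published inequalities. In each, $Y_1,\dots,Y_n$ are i.i.d. with law $P$ and empirical measure $P_n$, and $t>0$.

**(T1) PAC-Bayes** [5, Lemma 2.2 and the extension noted after it]. Fix a prior $\Pi_0$ and a measurable function $F_\vartheta(y)$. With probability at least $1-e^{-t}$, every probability measure $\Pi$ for which the terms are integrable satisfies

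$$\sum_i\mathbb E_\Pi F_\vartheta(Y_i)\le n\,\mathbb E_\Pi\log Pe^{F_\vartheta}+\mathrm{KL}(\Pi\|\Pi_0)+t .$$

**(T2) Bousquet's inequality** [16]. Let $Z=\sup_fP_nf$ over a separable class of centered functions with $|f|\le B$ and $Pf^2\le v$. With probability at least $1-e^{-t}$,

$$Z\le\mathbb EZ+\sqrt{2t(v+2B\,\mathbb EZ)/n}+Bt/(3n).$$

**(T3) Self-bounding functions** [17, Theorem 6.12]. Suppose $0\le F-F^{(i)}\le1$ and $\sum_i(F-F^{(i)})\le F$, where $F^{(i)}$ does not depend on $Y_i$. Then each of

$$F\ge\mathbb EF-\sqrt{2t\,\mathbb EF},\qquad F\le\mathbb EF+\sqrt{2t\,\mathbb EF}+2t/3$$

holds with probability at least $1-e^{-t}$.

**Lemma S.1.1 (Truncation).** *Let $0<\delta\le1$ and $b=\omega(\delta)/\delta$. Let $Q=\|A(X-\mu)\|^2$ for a bounded linear map $A$, and suppose $\mathbb EQ\le v$. Then*

$$\Pr\{Q>bv\}\le\delta,\qquad\mathbb E[Q\mathbf 1\{Q>bv\}]\le\omega(\delta)v.$$

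*For $\|A(X_1-X_2)\|^2/2$, the same bounds hold with $2v$ in place of $v$.*

*Proof.* Sum (3) over $h=A^*e_k$, where $(e_k)$ is an orthonormal basis. This gives $\mathbb E\phi Q\le\omega(\delta)v$ whenever $\mathbb E\phi\le\delta$.

If $p=\Pr\{Q>bv\}>\delta$, then $\phi=(\delta/p)\mathbf 1\{Q>bv\}$ gives $\mathbb E\phi Q>\omega(\delta)v$, a contradiction. Hence $p\le\delta$, and we may take $\phi=\mathbf 1\{Q>bv\}$.

For the difference, use

$$\|A(X_1-X_2)\|^2/2\le\|A(X_1-\mu)\|^2+\|A(X_2-\mu)\|^2,$$

and apply (3) to $\mathbb E(\phi\mid X_1)$ and $\mathbb E(\phi\mid X_2)$. The same argument then applies with $2v$. ∎

**Lemma S.1.2 (The Chernoff radius).** *Put $\Gamma(c)=\{\Psi_\lambda(c)+2t\}/c$. The bounds (4) hold. For every $\zeta\in(0,1/2]$, some $c\in[\zeta,1-\zeta]$ satisfies $\Gamma(c)\le R_\lambda(t)^2/(1-\zeta)$.*

*Proof.* Since $0\preceq T_\lambda\preceq I$, the logarithmic series shows that $\Psi_\lambda(c)/c$ is nondecreasing and that

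$$d_\lambda\le\frac{\Psi_\lambda(c)}c\le d_\lambda+\frac{c\,d_\lambda}{2(1-c)}\le\frac{d_\lambda}{1-c}.$$

Optimizing over $c/(1-c)$ gives (4).

If $c<\zeta$, then $\Gamma(\zeta)\le d_\lambda/(1-\zeta)+2t/c$. If $c>1-\zeta$, then $\Gamma(1-\zeta)\le\Psi_\lambda(c)/c+2t/(1-\zeta)$. Both right-hand sides are at most $\Gamma(c)/(1-\zeta)$. So the minimizer of $\Gamma$ on $[\zeta,1-\zeta]$ has the stated property. ∎

**Proof of Proposition 2.1.** Let $W_1,\dots,W_N$ be independent copies of a standardized marginal. Put $S=\sum W_i$, $V=\sum W_i^2$ and $U=(V+5N)/3$.

Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ [18] gives

$$\mathbb E\exp\{aS-a^2(V+2N)/6\}\le1\qquad(a\in\mathbb R).$$

Integrating over $a\sim\mathcal N(0,1/N)$, as in [19], yields $\mathbb E[(N/U)^{1/2}e^{S^2/(2U)}]\le1$. Since $\mathbb EU=2N$, Hölder's inequality gives $\mathbb Ee^{S^2/(3U)}\le2^{1/3}$. Thus $S^2\le t(V+5N)$ except with probability $2^{1/3}e^{-t}$.

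Take $\delta=t/N$ in Lemma S.1.1. The nonnegative variable $\min(W_i^2,b)$ has mean at least $1-\omega(\delta)$ and second moment at most $b$. The Chernoff bound based on $e^{-x}\le1-x+x^2/2$, for $x\ge0$, gives

$$V/N\ge1-\omega(\delta)-\sqrt{2\omega(\delta)}\ge1/2$$

except with probability $e^{-t}$.

On both events, $S^2\le11tV=11t(N\widehat\sigma^2+S^2/N)$, where $\widehat\sigma^2$ is the empirical variance. Since $t/N\le1/22$, we obtain $|S|/N\le5\widehat\sigma\sqrt{t/N}$ with probability at least $1-\alpha$. This inequality is scale invariant, and it is trivial for a degenerate marginal.

Now put $p=M_A^{-1/2}(\mu-\overline X_A)$, $\xi=M_A^{-1/2}(\overline X_B-\mu)$ and $s=5\sqrt{\widehat\rho t/N}$. Condition on fold $A$ and apply the scalar bound in the direction $M_A^{-1/2}p$. It gives $|\langle p,\xi\rangle|\le s\|p\|$.

From $\|p\|^2=\langle p,p+\xi\rangle-\langle p,\xi\rangle$ we get $\|p\|\le\|p+\xi\|+s$. The cross-calibration identity of [1] then yields

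$$\tfrac14\|p-\xi\|^2=\tfrac14\|p+\xi\|^2-\langle p,\xi\rangle\le\left(\tfrac12\|p+\xi\|+s\right)^2,$$

which is the claim. ∎

## S.2. Concentration at a fixed ridge

Almost surely, $X-\mu$ lies in the closure of the range of $\Sigma$. Projecting $h$ onto that subspace changes no centered statistic and does not increase $\|h\|$. We therefore assume that $\Sigma$ is injective; if $\Sigma=0$, Proposition S.2.4 below is trivial. When the subspace is finite-dimensional, we also allow $\lambda=0$.

Fix $\lambda$, $t>0$ and $\nu\ge d_\lambda+t$. Write $T=T_\lambda$, $d=d_\lambda$ and

$$\delta=\nu/n,\qquad\varepsilon^2=\eta^3=\omega(\delta),\qquad b=\varepsilon^2/\delta .$$

Assume $\eta\le1/8$. Then $\delta\le\varepsilon^2$ and $\varepsilon\le\eta/\sqrt8<1/22$.

Put $Y_i=M_\lambda^{-1/2}(X_i-\mu)$, which has covariance $T$. For a unit vector $u$, put $W_i=\langle u,Y_i\rangle$. Call $J\subset[n]$ *large* if $|J|\ge n-8\nu$.

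Lemmas S.2.1 and S.2.3 use Gaussian priors. We prove them for $u$ in the span of the first $k$ eigenvectors of $T$, replacing $Y_i$ by its projection. This only decreases $\operatorname{tr}T$ and $-\log\det(I-cT)$. The asserted inequalities do not depend on $k$, so the events on which they hold decrease with $k$. Their intersection therefore has the same probability bound. On it, the inequalities extend to every unit $u$ by approximation.

**Lemma S.2.1 (Clipped sums).** *Fix $c\in[\eta,1)$ with $\Gamma:=\Gamma(c)\le4\nu$. With probability at least $1-e^{-t}$, for all unit $u$, all large $J$ and all $0\le s\le\sqrt{\Gamma/n}$,*

$$\sum_{i\in J}\min(sW_i,1)\le\frac{ns^2}2+\frac\Gamma2+18\eta\sqrt{\Gamma\nu}.$$

*Proof.* For a parameter $\vartheta$ and a point $y$, write

$$x=\langle\vartheta,y\rangle,\qquad\sigma^2=\langle\vartheta,T\vartheta\rangle,\qquad L=\sqrt b\,\sigma,\qquad z=\sqrt{c/n}\,\|y\|.$$

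Define

$$H_\vartheta(y)=\max\{-L,\min(x,2)\},\qquad F_\vartheta(y)=H_\vartheta(y)+\min(z^3/8,2).$$

*Step 1: the exponential moment.* Since $(e^2-5)/8<0.3$,

$$e^{\min(x,2)}\le1+x+x^2/2+0.3\min(x_+,2)^3 .$$

The last term is at most $0.3Lx^2$ if $|x|\le L$, and it is always at most $1.2|x|$. If $x<-L$, then $e^{H_\vartheta}\le1=1+x+|x|$. Hence

$$e^{H_\vartheta}\le1+x+x^2/2+0.3Lx^2+1.2|x|\mathbf 1\{|x|>L\}.$$

Lemma S.1.1 gives $P|x|\mathbf 1\{|x|>L\}\le\varepsilon^2\sigma/\sqrt b=\delta L$.

Next, $H_\vartheta\le2$, and $e^a-1\le(e^2-1)a/2$ on $[0,2]$. Therefore

$$e^{F_\vartheta}-e^{H_\vartheta}\le3\min(z^3,16).$$

If $\|y\|^2\le bd$, then $z\le\varepsilon$. Otherwise we use $\min(z^3,16)\le16^{1/3}z^2$ and Lemma S.1.1. This gives

$$3nP\min(z^3,16)\le3cd(\varepsilon+16^{1/3}\varepsilon^2)\le4\varepsilon cd.$$

Since $d\le\Gamma$, we conclude that

$$n\log Pe^{F_\vartheta}\le n\sigma^2/2+0.3n\sqrt b\,\sigma^3+1.2\nu L+4\varepsilon c\Gamma.\tag{S.1}$$

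*Step 2: the prior and posterior.* Take

$$\Pi_0=\mathcal N\big(0,\tfrac cn(I-cT)^{-1}\big),\qquad\Pi=\mathcal N\big(csu,\tfrac cnI\big).$$

Then $v:=\mathbb E_\Pi\sigma^2=c^2s^2\langle u,Tu\rangle+c\operatorname{tr}T/n\le2c\Gamma/n$. The Gaussian divergence formula gives

$$\mathrm{KL}(\Pi\|\Pi_0)+\frac{nv}2=\frac{ncs^2-\log\det(I-cT)}2\le\frac{ncs^2+\Psi_\lambda(c)}2.\tag{S.2}$$

Also,

$$\mathbb E_\Pi L\le\sqrt{bv}\le\varepsilon\sqrt{2c\Gamma/\nu}\le\sqrt8\,\varepsilon<1.\tag{S.3}$$

The variable $\sigma^2$ is a sum of squares of Gaussian variables, so Minkowski's inequality gives $\mathbb E_\Pi\sigma^4\le3v^2$. Thus $\mathbb E_\Pi\sigma^3\le\sqrt3v^{3/2}$, and

$$0.3n\sqrt b\,\mathbb E_\Pi\sigma^3\le0.3\sqrt3\,(2c\Gamma)(\sqrt8\,\varepsilon)\le3\varepsilon c\Gamma.\tag{S.4}$$

*Step 3: removing the smoothing.* Under $\Pi$, we have $x=a+zg$, where $a=cs\langle u,y\rangle$ and $g$ is standard normal. We claim that

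$$\mathbb E_\Pi F_\vartheta(y)\ge\max\{\min(a,1),\,-\mathbb E_\Pi L\}.\tag{S.5}$$

The bound by $-\mathbb E_\Pi L$ is immediate. If $z^3/8>2$, then (S.3) gives $\mathbb E_\Pi F_\vartheta\ge1$. Otherwise, $(w-1)_+\le\frac4{27}w_+^3$ and $\mathbb Eg_+^3=\sqrt{2/\pi}$ give

$$\mathbb E\min(a+zg,2)\ge\min(a,1)-\mathbb E(zg-1)_+\ge\min(a,1)-z^3/8 .$$

This proves (S.5).

*Step 4: assembly.* Apply (T1). In (S.5), use the first lower bound for $i\in J$ and the second for the at most $8\nu$ other indices. Note that $\min(csW_i,1)\ge c\min(sW_i,1)$. By (S.1)–(S.4), after division by $c$,

$$\sum_{i\in J}\min(sW_i,1)\le\frac{ns^2}2+\frac\Gamma2+7\varepsilon\Gamma+9.2\,\varepsilon\sqrt{2\Gamma\nu/c}.$$

Finally, $\varepsilon/\sqrt c\le\eta$ and $\varepsilon\Gamma\le\eta\sqrt{\Gamma\nu/2}$, while $7/\sqrt2+9.2\sqrt2<18$. ∎

**Lemma S.2.2 (Clipped squares).** *Fix $B>0$ and a sign, and put $a=\sqrt{B\delta}$. With probability at least $1-e^{-t}$,*

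$$\sup_{\|u\|\le1}\pm(P_n-P)\min(\langle u,Y\rangle^2,B)\le4.25a+3a^2 .$$

*Proof.* The map $w\mapsto\min(w^2,B)$ is $2\sqrt B$-Lipschitz. Symmetrization and contraction [17, Chapter 11] bound the expected supremum by $4\sqrt{Bd/n}=4a\sqrt{d/\nu}$. Each function has variance at most $B$. By (T2) and Cauchy–Schwarz, the supremum is at most

$$4a\sqrt{d/\nu}+a\sqrt{(2+16a)t/\nu}+a^2/3\le a\sqrt{18+16a}+a^2/3\le4.25a+3a^2.\qquad∎$$

**Lemma S.2.3 (Counting large projections).** *With probability at least $1-e^{-t}$, every unit $u$ has at most $4\nu$ indices with $W_i^2>600b$.*

*Proof.* Apply (T1) with

$$F_\vartheta(y)=\mathbf 1\{\langle\vartheta,y\rangle^2>b\sigma^2\},\qquad\Pi_0=\mathcal N(0,2I/\nu),\qquad\Pi=\mathcal N(u,2I/\nu),$$

where again $\sigma^2=\langle\vartheta,T\vartheta\rangle$. By Lemma S.1.1,

$$\sum_i\mathbb E_\Pi F_\vartheta(Y_i)\le(e-1)\nu+\nu/4+t\le3\nu .$$

Since $\mathbb E_\Pi\sigma^2\le3$, we have $\Pi\{\sigma^2>24\}\le1/8$.

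Put $x_0=\sqrt{24b}$, and suppose that $|W_i|>5x_0=\sqrt{600b}$. A normal density of any variance is at most $1/(w\sqrt{2\pi e})<1/(4w)$ at distance $w$ from its mean. Hence

$$\Pi\{|\langle\vartheta,Y_i\rangle|\le x_0\}\le2x_0/(16x_0)=1/8.$$

Each such index therefore contributes at least $3/4$ to the sum. ∎

**Proposition S.2.4 (One ridge).**

*(i) With probability at least $1-2e^{-t}$, for all $h$ and all large $J$,*

$$|\langle h,\overline X_J-\mu\rangle|\le\frac{R_\lambda(t)+18\eta\sqrt\nu}{1-2\eta}\left\{\frac{\langle h,(\widehat\Sigma_J+\lambda I)h\rangle}n\right\}^{1/2}.$$

*(ii) Let $J(h)$ omit the $\lfloor4\nu\rfloor$ largest and the $\lfloor4\nu\rfloor$ smallest values of $\langle h,X_i\rangle$. With probability at least $1-2e^{-t}$, for all $h$,*

$$\langle h,\widehat\Sigma_{J(h)}h\rangle\le\langle h,\Sigma h\rangle+C\varepsilon\langle h,M_\lambda h\rangle .$$

*Proof.* By homogeneity, assume that $u=M_\lambda^{1/2}h$ is a unit vector. Then

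$$W_i=\langle h,X_i-\mu\rangle,\qquad\langle h,\Sigma h\rangle=\langle u,Tu\rangle,\qquad\lambda\|h\|^2=1-\langle u,Tu\rangle.$$

(i) By Lemma S.1.2, choose a deterministic $c\in[\eta,1-\eta]$ with $\Gamma\le R_\lambda(t)^2/(1-\eta)\le4\nu$. Work on the events of Lemma S.2.1 and of the lower bound in Lemma S.2.2 with $B=b$.

Clipping $W^2$ at $b$ lowers its mean by at most $\varepsilon^2$. Deleting $8\nu$ clipped terms lowers the average by at most $8\varepsilon^2$. Therefore

$$\frac1n\sum_{i\in J}\min(W_i^2,b)\ge\langle u,Tu\rangle-4.25\varepsilon-12\varepsilon^2\ge\langle u,Tu\rangle-5\varepsilon.\tag{S.6}$$

Define

$$A=1+5\varepsilon-\langle u,Tu\rangle+\frac1n\sum_{i\in J}W_i^2,\qquad s=\sqrt{\frac\Gamma{nA}},\qquad\rho=\sqrt\Gamma+18\eta\sqrt\nu .$$

By (S.6), $A\ge1$. Hence $s\le\sqrt{\Gamma/n}$ and $s^2b\le4\varepsilon^2\le1$.

Every real $x$ satisfies $x\le\min(x,1)+\{x^2-\min(x^2,1)\}/2$. Combining this with Lemma S.2.1 and (S.6) gives

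$$\begin{aligned}
s\sum_{i\in J}W_i&\le\sum_{i\in J}\min(sW_i,1)+\frac{s^2}2\sum_{i\in J}\{W_i^2-\min(W_i^2,b)\}\\
&\le\frac{ns^2A}2+\frac\Gamma2+18\eta\sqrt{\Gamma\nu}=\sqrt\Gamma\,\rho .
\end{aligned}$$

The same holds for $-u$. Since $|J|\ge n(1-8\varepsilon^2)$, the mean $\overline W$ over $J$ satisfies

$$\overline W^2\le\frac{\rho^2A}{n(1-8\varepsilon^2)^2}\le19\varepsilon^2A,\tag{S.7}$$

where the last step uses $\rho\le4.25\sqrt\nu$. Consequently,

$$\widehat A:=\langle h,(\widehat\Sigma_J+\lambda I)h\rangle\ge A-5\varepsilon-\overline W^2\ge(1-5\varepsilon-19\varepsilon^2)A .$$

Substitute this into the first inequality of (S.7), and use

$$(1-8\varepsilon^2)^2(1-5\varepsilon-19\varepsilon^2)\ge1-6.6\varepsilon\ge1-2.4\eta .$$

We obtain $n\overline W^2\le\rho^2\widehat A/(1-2.4\eta)$. To finish, note that

$$\rho^2\le\frac{\{R_\lambda(t)+18\eta\sqrt\nu\}^2}{1-\eta},\qquad(1-\eta)(1-2.4\eta)\ge(1-2\eta)^2 .$$

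(ii) On the event of Lemma S.2.3, every retained index has $W_i^2\le600b$. The upper bound in Lemma S.2.2 with $B=600b$ then gives

$$\langle h,\widehat\Sigma_{J(h)}h\rangle\le\frac{P_n\min(W^2,600b)}{1-8\varepsilon^2}\le\langle u,Tu\rangle+C\varepsilon.\qquad∎$$

## S.3. Concentration of the block effective dimension

One observation changes the effective dimension of a block by at most one. Averaging over blocks reduces its influence to $1/m_j$.

**Lemma S.3.1.** *Let $j$ be admissible, and let $\ell>0$ satisfy $d_\ell\le j$. Each of the events*

$$\{\widetilde d_{j,\ell}\le d_\ell-3\eta_j\nu_j\},\qquad\{\widetilde d_{j,\ell}\ge d_\ell+3\eta_j\nu_j\}$$

*has probability at most $e^{-t_j}$.*

*Proof.* Drop the subscript $j$ from $t,\nu,\eta,m,N$. Write $d=d_\ell$, $T=T_\ell$ and $b=\eta^3n/\nu$. Since $\eta\le1/8$, we have $m\le17/(64\eta^2)$ and $\eta^2n\ge\nu/\eta\ge24$. Hence

$$N\ge(32/17-1/24)\eta^2n\ge1.8\eta^2n.$$

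Put $\xi_i=(X_{2i}-X_{2i-1})/\sqrt2$. For a positive trace-class operator $V$, put

$$f(V)=\operatorname{tr}\{V(V+\ell I)^{-1}\}=\min_B\left[\ell^{-1}\operatorname{tr}\{(I-B)V(I-B)^*\}+\|B\|_{\rm HS}^2\right].$$

The minimum is attained at $B=V(V+\ell I)^{-1}$. This formula shows that $f$ is monotone and concave.

*Mean.* Let $V$ be one block covariance. Concavity gives $\mathbb Ef(V)\le d$.

For a lower bound, let $Q_i=\|M_\ell^{-1/2}\xi_i\|^2$ and

$$S=\frac1N\sum_{i=1}^N(M_\ell^{-1/2}\xi_i)^{\otimes2}\mathbf 1\{Q_i\le2bd\}.$$

Monotonicity of $f$, together with $A^{-1}\succeq2I-A$ for positive invertible $A$, gives

$$f(V)\ge\operatorname{tr}\{S(I+S-T)^{-1}\}\ge\operatorname{tr}S+\operatorname{tr}(ST)-\operatorname{tr}S^2 .$$

Since $0\preceq\mathbb ES\preceq T$, independence gives

$$\mathbb E\operatorname{tr}S^2\le\operatorname{tr}\{(\mathbb ES)^2\}+2bd^2/N\le\mathbb E\operatorname{tr}(ST)+2bd^2/N .$$

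By Lemma S.1.1, $\mathbb E\operatorname{tr}S\ge(1-2\eta^3)d$. Also $2bd/N\le2\eta/1.8$. Hence

$$d-1.2\eta j\le\mathbb Ef(V)\le d.\tag{S.8}$$

*Fluctuation.* Let $F=m\widetilde d_{j,\ell}$, and let $F^{(i)}$ be its value when $\xi_i$ is replaced by $0$. Let $V$ be the covariance of the block containing $i$. Put

$$A=NV-\xi_i^{\otimes2}+N\ell I,\qquad q=\langle\xi_i,A^{-1}\xi_i\rangle.$$

The Sherman–Morrison formula and $A\succeq N\ell I$ give

$$0\le F-F^{(i)}=\frac{N\ell\langle\xi_i,A^{-2}\xi_i\rangle}{1+q}\le\frac q{1+q}=\langle\xi_i,(NV+N\ell I)^{-1}\xi_i\rangle .$$

The right-hand sides are at most one and sum to $F$, so (T3) applies.

Since $\mathbb EF\le mj$ and $1/m\le4\eta^2$, each one-sided deviation of $\widetilde d_{j,\ell}$ from its mean is, with probability at least $1-e^{-t}$, at most

$$2\eta\sqrt{2jt}+\tfrac83\eta^2t\le\eta\left(j+\tfrac73t\right).$$

Adding the bias in (S.8) gives less than $3\eta\nu$. ∎

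## S.4. Assembly over ridges and uniform width

**Proof of Theorem 2.2.** For integers $i\ge1$, let

$$\lambda_i=\inf\{\lambda>0:d_\lambda\le i\}.$$

If $i<\operatorname{rank}\Sigma$, then $\lambda_i>0$ and $d_{\lambda_i}=i$. Otherwise $\lambda_i=0$, which Section S.2 allows.

For each admissible $j$, require the following:

- **(a)** Proposition S.2.4(i) holds with parameters $(\lambda_i,t_j,\nu_j)$ for all $1\le i\le j$.
- **(b)** Proposition S.2.4(ii) holds with parameters $(\lambda_j,t_j,\nu_j)$.
- **(c)** Every $\ell>0$ with $d_\ell\ge j$ satisfies $\widetilde d_{j,\ell}\ge j-3\eta_j\nu_j$.
- **(d)** Every $\ell>0$ with $d_\ell\le j-6\eta_j\nu_j$ satisfies $\widetilde d_{j,\ell}<j-3\eta_j\nu_j$.

Both $d_\ell$ and $\widetilde d_{j,\ell}$ are nonincreasing in $\ell$. Unless (c) is vacuous, it therefore reduces to the single ridge $\lambda_j$. By Lemma S.3.1, it fails with probability at most $e^{-t_j}$.

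In (d), the failure events for individual ridges are nested, and each has probability at most $e^{-t_j}$. The same bound thus holds for their union.

Let $\mathcal E$ be the event that all these requirements hold. Then

$$\Pr(\mathcal E^c)\le\sum_{j\ge1}(2j+4)e^{-t_j}=\frac\alpha9\sum_{j\ge1}\left(\frac2{j^2}+\frac4{j^3}\right)<\alpha .$$

Work on $\mathcal E$ and fix $\lambda>0$. By (c), no admissible $j\le d_\lambda$ passes the test defining $\widehat D_\lambda$. Hence $d_\lambda<\widehat D_\lambda$.

Suppose that $j=\widehat D_\lambda$ is finite, and put $i=\max(1,\lceil d_\lambda\rceil)\le j$. Then $\lambda_i\le\lambda$. The eigenvalues of $T_{\lambda_i}$ dominate those of $T_\lambda$, and the differences sum to at most one. The map $x\mapsto-\log(1-cx)$ has derivative at most $c/(1-c)$ on $[0,1]$. Together with (5), this gives

$$\Psi_{\lambda_i}(c)\le\Psi_\lambda(c)+\frac c{1-c}\le\int_\lambda^{\lambda/(1-c)}\widehat D_\ell\,\frac{d\ell}\ell+\frac c{1-c}.$$

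Thus $R_{\lambda_i}(t_j)\le\widehat R_\lambda$. Requirement (a) and $\lambda_i\le\lambda$ now give (7), on taking the supremum over $h$. ∎

**Proof of Theorem 2.3.** Use the notation of the theorem, and put $R=R_\lambda(t)$. By (4) and $t\ge\log2$,

$$\nu/3\le R^2\le3\nu.$$

For $j\le2\nu$, concavity of $\omega$ gives

$$t_j\le t+C\log\nu,\qquad\nu_j\le C\nu,\qquad\eta_j\le C\eta .$$

In particular, $6\eta_j\nu_j\le C_0\eta\nu$ for a universal $C_0$. Choose $\eta_0\le1/8$ so small that $\eta\le\eta_0$ makes every $j\le2\nu$ admissible and gives $C_0\eta\le1$.

For $\ell\ge\lambda$, the integer $\lceil d_\ell+C_0\eta\nu\rceil$ is at most $2\nu$. Applying (d) to this integer gives

$$\widehat D_\ell\le d_\ell+1+C_0\eta\nu\le2\nu\qquad(\ell\ge\lambda).\tag{S.9}$$

Put $\zeta=\max\{\eta,\frac12\sqrt{\log\nu/\nu}\}\le1/2$, and take $c\in[\zeta,1-\zeta]$ from Lemma S.1.2. Then $c^{-1}\log\{1/(1-c)\}\le2\log(1/\zeta)$. By (5), (6) and (S.9),

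$$\widehat R_\lambda^2\le\frac{R^2}{1-\zeta}+2(1+C_0\eta\nu)\log\frac1\zeta+\frac{C\log\nu}\zeta\le R^2+C\nu\Delta .$$

Hence $\widehat R_\lambda\le(1+C\Delta)R$. For $j=\widehat D_\lambda\le2\nu$, we also have $\eta_j\sqrt{\nu_j}\le C\eta R$ and $(1-2\eta_j)^{-1}\le1+C\eta$. Since $\eta\le\Delta\le C$, this proves (9).

Finally, $d_\lambda<j$ implies $\lambda_j\le\lambda$. Requirement (b) gives

$$\langle h,(\widehat\Sigma_{J_\lambda(h)}+\lambda I)h\rangle\le(1+C\eta)\langle h,M_\lambda h\rangle .$$

Combining this with (9) proves (10). ∎

## S.5. Gaussian lower bounds

Whenever we intersect the constraints given by a field, we use a countable dense set of directions. The resulting random sets are then measurable, closed and convex.

**Proof of Proposition 2.4.** (i) Restrict $\mu$ and $h$ to the span of the first $k$ eigenvectors of $\Sigma$ with positive eigenvalues. Let $T^{(k)}$ be the restriction of $T_\lambda$ to this span. Give $\theta=\sqrt nM_\lambda^{-1/2}\mu$ the prior $\mathcal N(0,aT^{(k)})$. The posterior is a translate of

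$$\Phi=\mathcal N\big(0,\tfrac a{1+a}T^{(k)}\big).$$

Let $\mathcal C$ be the set of values of $\theta$ consistent with the field. When the width bound holds, $\mathcal C$ has diameter at most $2r$. For any translate $K$ of such a set, symmetry and log-concavity of $\Phi$ give

$$\Phi(K)=\sqrt{\Phi(K)\Phi(-K)}\le\Phi\{(K-K)/2\}\le\Phi\{\|x\|\le r\}.$$

Averaging over the prior gives $\Phi\{\|x\|\le r\}\ge1-\alpha$. Let $a\to\infty$, and then let $k$ increase to $\operatorname{rank}\Sigma$. This yields $r\ge q_\lambda$.

(ii) Write $\xi=\|G\|^2_{M_\lambda^{-1}}=\sum_k\tau_kg_k^2$. Here $\tau_1\ge\tau_2\ge\cdots$ are the eigenvalues of $T_\lambda$, and the $g_k$ are independent standard normal variables. Drop the subscript $\lambda$, and write $R=R_\lambda(t)$. Since $\mathbb Ee^{c\xi/2}=e^{\Psi(c)/2}$, we have $q\le R$.

If $t=o(d)$, then $R^2/d\to1$ by (4). Also $\operatorname{Var}\xi\le2d$, so the median of $\xi$ is $(1+o(1))d$. As $\alpha\le1/2$, this gives $q/R\to1$.

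Passing to subsequences, it remains to treat the case $t\to\infty$ and $\tau_1\to1$. Fix $\zeta\in(0,1)$, and put $t'=(1-\zeta)t$. Let $c$ be the largest point of $(0,1-\zeta]$ with $c\Psi'(c)-\Psi(c)\le2t'$, and put

$$a^2=2t'-c\Psi'(c)+\Psi(c).$$

Either $a=0$ or $c=1-\zeta$.

Under a new law $\mathbb Q$, let the $g_k$ be independent with laws $\mathcal N(a\mathbf 1\{k=1\},(1-c\tau_k)^{-1})$. Its divergence from the original law is

$$\{c\Psi'(c)-\Psi(c)+a^2\}/2=t'.$$

Moreover,

$$\bar\xi:=\mathbb E_{\mathbb Q}\xi=\Psi'(c)+\tau_1a^2\ge\tau_1(1-\zeta)\frac{\Psi(c)+2t'}c\ge\tau_1(1-\zeta)^2R^2,$$

and $\operatorname{Var}_{\mathbb Q}\xi\le4\bar\xi/\zeta$. Since $\bar\xi\to\infty$, the event $E=\{\xi>(1-\zeta)\bar\xi\}$ has $\mathbb Q(E)\to1$. The data-processing inequality gives, eventually,

$$\log\frac1{\Pr(E)}\le\frac{t'+\log2}{\mathbb Q(E)}<t .$$

Hence $q^2\ge\tau_1(1-\zeta)^3R^2$ eventually. Let $\zeta\downarrow0$. ∎

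**Proof of Theorem 2.5.** Coverage forces the confidence set to have large volume, and a convex set of large volume is narrow in very few directions. We show that the sample cannot locate $v$ well enough to place it among those directions.

Fix $\beta,\zeta\in(0,1)$. Draw $\mu\sim\mathcal N(0,I)$ and, independently, a uniform unit vector $v$. Under $\mathbb Q$, the sample has law $\mathcal N(\mu,I-\beta vv^\top)$. Under $\mathbb P$, it has law $\mathcal N(\mu,I)$.

Let $\mathcal C$ be the set of values of $\sqrt n\mu$ consistent with the field. Put $K=(\mathcal C-\mathcal C)/2$, with support function $h_K$, and let $\mathbb B$ be the unit ball. Define

$$E=\left\{\mathcal C\text{ is bounded},\quad\operatorname{vol}\mathcal C\ge e^{-\zeta d}\operatorname{vol}(\sqrt d\,\mathbb B),\quad h_K(v)\le r_n\sqrt{1-\beta+\lambda}\right\}.$$

*The event is likely under $\mathbb Q$.* Given the sample and $v$, the vector $\sqrt n\mu$ is Gaussian with covariance $(\Sigma^{-1}+I/n)^{-1}$. This matrix has determinant $e^{O(1)}$. Also $\operatorname{vol}(\sqrt d\,\mathbb B)\le(2\pi e)^{d/2}$. Hence a set violating the volume condition has posterior probability at most

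$$\Pr\{\chi_d^2<(1-\zeta)d\}+e^{-\zeta d}(2\pi e)^{d/2}(2\pi)^{-d/2}e^{-(1-\zeta)d/2+O(1)}=o(1).$$

The width bound implies the other two conditions in $E$. Therefore $\mathbb Q(E)\ge1-\alpha-o(1)$.

*Change of measure.* Under $\mathbb Q$, $\log(d\mathbb Q/d\mathbb P)$ is a sum of $n$ i.i.d. variables. Their law depends only on $\beta$, and their mean is

$$k_\beta=\{-\beta-\log(1-\beta)\}/2.$$

By the law of large numbers, $\mathbb P(E)\ge e^{-nk_\beta-o(n)}$.

*The event is unlikely under $\mathbb P$.* Suppose that $\mathcal C$ satisfies the first two conditions in $E$. The Brunn–Minkowski inequality gives $\operatorname{vol}K\ge\operatorname{vol}\mathcal C$. For the polar $K^\circ$ of the symmetric convex body $K$, the Blaschke–Santaló inequality gives $\operatorname{vol}K\operatorname{vol}K^\circ\le(\operatorname{vol}\mathbb B)^2$. See [20] for both.

Under $\mathbb P$, the direction $v$ is independent of the sample. Polar integration gives

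$$\mathbb E_vh_K(v)^{-d}=\frac{\operatorname{vol}K^\circ}{\operatorname{vol}\mathbb B}\le\frac{\operatorname{vol}\mathbb B}{\operatorname{vol}K}\le e^{\zeta d}d^{-d/2}.$$

Markov's inequality then yields

$$\mathbb P(E)\le e^{\zeta d}\{r_n^2(1-\beta+\lambda)/d\}^{d/2}.$$

Compare the two bounds on $\mathbb P(E)$, and let $\zeta\downarrow0$:

$$\liminf_n\log\frac{r_n^2}d\ge\frac\beta\gamma+\left(\frac1\gamma-1\right)\log(1-\beta).$$

Take $\beta=\gamma$ if $\gamma<1$, and let $\beta\uparrow1$ otherwise. ∎
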